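# Asynchronous Coordinate Ascent Variational Inference with Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much delay coordinate ascent variational inference (CAVI) tolerates on smooth, strongly log-concave targets. For a potential with $n$ blocks, block smoothness $\ell$ and strong convexity $\lambda$, sequential CAVI is known to reach relative accuracy $\epsilon$ in $O(\frac{n\ell}{\lambda}\log\frac1\epsilon)$ updates. No such guarantee has been available when the updates use stale factors. We show that none is possible for plain CAVI: with delay $\Delta\ge3$ and a constant condition number, it can stall for $n^{\Omega(\Delta)}$ updates. A Wasserstein proximal term repairs the method. For an $L$-smooth potential, $O(\frac{n\ell+L\Delta}{\lambda}\log\frac1\epsilon)$ updates then suffice, even with inconsistent reads, and no proximal weight does better. Linear speedup therefore holds exactly up to $\Delta=\Theta(n\ell/L)$. We also prove an $O(1/T)$ rate for non-log-concave targets and analyze a variance-reduced version.

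## 1 Introduction

Mean-field variational inference approximates a posterior by a product measure. Its standard algorithm, CAVI, replaces one factor at a time by the best factor given the others [2]. On large models it is natural to run many such updates at once and without locks, as is done for stochastic gradient descent [1, 8, 9]. Each update is then computed from factors that may already have changed.

Sequential CAVI is now well understood. Bhattacharya, Pati and Yang [3] prove contraction under a weak-dependence condition, and Arnese and Lacker [4] prove convergence for log-concave targets. The closest work to ours is that of Lavenant and Zanella [5], who show that a randomly chosen update contracts the expected optimality gap by $1-\lambda/(n\ell)$. Fully parallel CAVI needs stronger conditions, already in linear regression [6]. Yao, Chen and Yang [7] analyze Wasserstein proximal block updates without delays.

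Delays have been studied for Euclidean coordinate methods. On composite problems, Liu and Wright [10] obtain linear speedup for delays of order $n^{1/4}$. Cheung, Cole and Tao [11] reach order $\sqrt n$, in a harsher model where delays may depend on the sampled coordinates. A threshold of the form $n\ell/L$ appears for synchronous mini-batches in [12]. For Gaussian targets, the means in CAVI follow a Gauss–Seidel iteration, whose asynchronous form is studied in [13, 14]. To our knowledge, no rate is known for CAVI with stale reads on general log-concave targets.

In this paper we settle this question, starting from an idea in Huo and Huang's analysis of asynchronous SVRG [1], which builds on [8, 9]. The error of a stale read is bounded by the most recent updates, and each update is charged to at most $\Delta$ reads. After summation, the descent absorbs the error. Two new difficulties arise for CAVI. First, a CAVI update trusts stale *curvature* as well as stale slope, and we show that this alone can destroy progress. Second, bounding the error by the distance traveled gives only $\Delta\lesssim n\ell^2/L^2$. We reach the true threshold by applying the same idea to a Bregman divergence of transport maps.

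Our contributions are the following.

- On shared memory, proximal CAVI needs $O(\frac{n\ell+L\Delta}{\lambda}\log\frac1\epsilon)$ updates for strongly log-concave targets, and has an $O(1/T)$ rate for all smooth targets. The proximal term can be dropped when the conditional curvature is nearly constant.
- Even on distributed memory, where reads are consistent, plain CAVI can stall for $n^{\Omega(\Delta)}$ updates. For every proximal weight, Gaussian targets match our log-concave upper bound.
- For a potential that averages $N$ terms, variance reduction lowers the data cost of an update from $N$ to $O((NL/\ell)^{2/3})$ and keeps the linear speedup.

## 2 Notation

Let $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{d_i}$. The target is the probability density
$$\pi(x)\propto\exp\Big(-U(x)-\sum_iu_i(x_i)\Big),$$
where each $u_i$ is finite and convex. Put $h_i(p)=\int(\log p+u_i)\,dp$, and let $\mathcal P_i$ be the densities on $\mathbb R^{d_i}$ with finite second moment and finite $h_i$. We minimize, over $q=q_1\otimes\dots\otimes q_n$ with $q_i\in\mathcal P_i$,
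$$F(q)=\mathrm{KL}(q\|\pi)=\int U\,dq+\sum_ih_i(q_i)+\text{const}.$$
The infimum is $F^*$. A superscript $i\to p$ means that block $i$ is replaced by $p$. The mean-field potential of block $i$ and its CAVI update are
$$V_i[q](z)=\int U(z,x_{-i})\,dq_{-i},\qquad T_i(q)\propto e^{-V_i[q]-u_i}.$$

Without convexity, we measure stationarity by the decrease available to delay-free proximal updates:
$$\Gamma_r(q)=\sum_{i=1}^n\sup_{p\in\mathcal P_i}\Big\{F(q)-F(q^{i\to p})-rW_2^2(p,q_i)\Big\}\ge0 .$$
The quantity $r\Gamma_r$ plays the role of the squared gradient norm.

**Assumption 1.**

- **Smoothness:** $\nabla U$ is $L$-Lipschitz, and each map $z\mapsto\nabla_iU(z,x_{-i})$ is $\ell$-Lipschitz, with $\ell\le L$.
- **Conditional Curvature:** For all $i,x,y$, the function $z\mapsto U(z,x_{-i})-\frac m2\|z\|^2$ is convex, and $z\mapsto U(z,x_{-i})-U(z,y_{-i})$ has an $\omega$-Lipschitz gradient.
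- **Independence:** The updated blocks $i_0,i_1,\dots$ are independent and uniform.
- **Bounded Delay:** The delays $\tau_{t,j}\in\{0,\dots,\min(t,\Delta)\}$ are arbitrary but fixed in advance.

The second item only names constants. One can always take $(m,\omega)=(-\ell,2\ell)$, or $(0,\ell)$ if $U$ is convex. Random delays that are independent of the blocks are covered by conditioning. As usual, $\Delta$ is taken to be proportional to the number of workers. *Linear speedup* means that the number of updates stays within a constant factor of the sequential bound.

We use the following theorems of Brenier [15] and McCann [16]. For $p,p'\in\mathcal P_i$ there is an *optimal map* $S$ that pushes $p$ to $p'$ and satisfies $\int\|S-\mathrm{id}\|^2dp=W_2^2(p,p')$. For $\alpha\in[0,1]$, the image $p_\alpha$ of $p$ under $(1-\alpha)\mathrm{id}+\alpha S$ lies in $\mathcal P_i$, and
$$W_2(p_\alpha,p)=\alpha W_2(p',p),\qquad h_i(p_\alpha)\le(1-\alpha)h_i(p)+\alpha h_i(p').\tag{1}$$

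## 3 Asynchronous CAVI for Shared-memory Architecture

Here each factor is read and updated atomically, but the product is not. A worker may therefore see a product measure that never existed in memory.

### 3.1 Algorithm Description

Let $q^t$ be the state after $t$ writes. The worker that makes the next write has read $\hat q^t_j=q_j^{t-\tau_{t,j}}$. Fix a weight $\rho\ge0$ with $r:=\rho+m>0$. For every block, define the candidate
$$p_i^t\in\arg\min_{p\in\mathcal P_i}\Big\{\int V_i[\hat q^t]\,dp+h_i(p)+\frac\rho2W_2^2(p,q_i^t)\Big\}.\tag{2}$$
A minimizer exists (Appendix B). For $\rho=0$ it is the plain CAVI update $T_i(\hat q^t)$. For $\rho>0$ it is a delayed form of the proximal update of [7]. As in [10], the proximal term is centered at the current value of the block being written.

**Algorithm 1: Shared-AsyCAVI**

> Initialize $q^0$. For $t=0,1,\dots,T-1$, on parallel threads:
> 1. Read the factors without locking, obtaining $\hat q^t$.
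> 2. Draw $i_t$ and compute $V_{i_t}[\hat q^t]$.
> 3. Replace factor $i_t$ by $p^t_{i_t}$ from (2).

### 3.2 Convergence Analysis

We represent factors by transport maps. Let $\mathcal H=\bigoplus_iL^2(q_i^0;\mathbb R^{d_i})$, and for $X\in\mathcal H$ set
$$\mathcal E(X)=\int U\big(X_1(\xi_1),\dots,X_n(\xi_n)\big)\,dq^0(\xi).$$
This is the restriction of $X\mapsto\int U(X)\,dq^0$ to a closed subspace of $L^2(q^0)$. It therefore inherits $L$-smoothness, block $\ell$-smoothness and any (strong) convexity from $U$. If each $X_j$ has law $q_j$, then $\nabla_i\mathcal E(X)=\nabla V_i[q]\circ X_i$.

Start from $X^0=\mathrm{id}$. With $S_i^t$ the optimal map from $q_i^t$ to $p_i^t$, put
$$D_i^t=S_i^t\circ X_i^t-X_i^t .$$
Obtain $X^{t+1}$ from $X^t$ by adding $D^t_{i_t}$ to block $i_t$. Then $X_i^t$ has law $q_i^t$, $\|D_i^t\|=W_2(p_i^t,q_i^t)$, and $D^t$ is determined before $i_t$ is drawn. The error caused by staleness is
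$$e_i^t=\big(\nabla V_i[q^t]-\nabla V_i[\hat q^t]\big)\circ X_i^t .$$
Its size is governed by
$$\sigma=\Lambda\sqrt{\frac\Delta n}+\frac{L\Delta}n,\qquad\Lambda=\begin{cases}\sqrt{\ell L}&\text{if $U$ is convex},\\ L&\text{otherwise.}\end{cases}$$
The next lemma is our counterpart of Corollary 1 in [1].

**Lemma 1.** *Let the positive weights $w_t$ satisfy $w_t\le2w_s$ whenever $0<t-s\le\Delta$. Then*
$$\sum_{t<T}w_t\,\mathbb E\|e^t\|^2\le72\sigma^2\sum_{t<T}w_t\,\mathbb E\|D^t\|^2 .$$

The descent absorbs this error once
$$r\ge\max\{4\omega,\,-4m,\,72\sigma\}.\tag{3}$$
We have not optimized the numerical constants.

**Theorem 1.** *Under Assumption 1 and (3),*
$$\frac1T\sum_{t<T}\mathbb E\,\Gamma_r(q^t)\le\frac{2n\,(F(q^0)-F^*)}T .$$

For any smooth target, the choice $m=-\ell$, $\omega=2\ell$, $\rho=9\ell+72\sigma$ satisfies (3). The average of $r\Gamma_r$ is then $O\big((n\ell+L\sqrt{n\Delta}+L\Delta)(F(q^0)-F^*)/T\big)$. Convexity improves both the rate and the admissible delay.

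**Theorem 2.** *Suppose in addition that $U$ is $\lambda$-strongly convex, and let $\theta=\frac{\lambda}{2n(\ell+2r)}$. Then*
$$\mathbb E F(q^T)-F^*\le(1-\theta)^T\,(F(q^0)-F^*).$$

**Corollary 1.** *Let $U$ be $\lambda$-strongly convex.*

*(a) With $\rho=36\ell+108L\Delta/n$, for every $\Delta$,*
$$\mathbb EF(q^T)-F^*\le\exp\Big(-\frac{\lambda T}{146\,n\ell+432\,L\Delta}\Big)(F(q^0)-F^*).$$

*(b) If $m>0$, $\omega\le m/4$ and $\Delta\le nm^2/(144^2\ell L)$, then plain CAVI satisfies*
$$\mathbb EF(q^T)-F^*\le\exp\Big(-\frac{\lambda T}{6n\ell}\Big)(F(q^0)-F^*).$$

By (a), the speedup is linear for $\Delta=O(n\ell/L)$. Part (b) covers Bayesian linear regression with a design of full column rank and a log-concave product prior, such as the Laplace prior. After the columns are normalized, $m=\ell=1$ and $\omega=0$, so plain CAVI has linear speedup up to a constant multiple of $n/L$.

## 4 Asynchronous CAVI for Distributed-memory Architecture

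A server can hand out the whole product atomically, so that $\tau_{t,j}$ does not depend on $j$. The results of Section 3 apply unchanged. We now show that, even in this more favorable setting, the curvature condition and the delay threshold in Corollary 1 are both needed.

### 4.1 Algorithm Description

**Algorithm 2: Distributed-AsyCAVI, server**

> Initialize $q^0$ and send it to the workers. For $t=0,1,\dots,T-1$, receive a pair $(i_t,V_{i_t}[\hat q^t])$ and update factor $i_t$ by (2). Send the current product to a worker on request.

**Algorithm 3: Distributed-AsyCAVI, worker**

> Receive a product $\hat q$, draw a block $i$, and return $(i,V_i[\hat q])$.

Both lower bounds use the *round schedule*, $\tau_{t,j}=t\bmod(\Delta+1)$. In each round, $\Delta+1$ workers read the same state and then write one after another.

### 4.2 Convergence Analysis

**Theorem 3.** *Let $n\ge4$, $\Delta\ge3$ and $R=\lfloor(n/2)^{\Delta-1}/4\rfloor$. There are a $\frac1{16}$-strongly convex, $65$-smooth potential $U$, with $u_i=0$ and blocks of dimension $\lceil8\log(R+1)\rceil$, and a Gaussian $q^0$ with the following property. Under the round schedule, with probability at least $1/2$, plain CAVI satisfies*
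$$F(q^{k(\Delta+1)})-F^*\ge\tfrac12\,(F(q^0)-F^*)>0\qquad\text{for all }k\le R.$$
*If the blocks of each round are instead drawn without replacement, the conclusion holds surely for $\Delta=2$ and any prescribed $R$.*

On this target, sequential CAVI and the method of Corollary 1(a) with $\Delta\le n$ both need only $O(n\log\frac1\epsilon)$ updates. Smoothness and strong log-concavity thus suffice for sequential CAVI, but do not protect it from a handful of concurrent workers.

**Theorem 4.** *Let $n$ be even, $0<\lambda\le1/2$ and $4\le L\le n/2$. There are a Gaussian target with scalar blocks and constants $\ell=m=1$, $\omega=0$, $L$, $\lambda$, and an initial $q^0$, such that the following holds under the round schedule. For every $\Delta$, every $\rho\ge0$ and every multiple $T$ of $\Delta+1$,*
$$\mathbb EF(q^T)-F^*\ge\frac12\exp\Big(-\frac{12\lambda T}{n+L\Delta}\Big)(F(q^0)-F^*).$$
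*If $\rho=0$ and $\Delta+1\ge4n/L$, the left side grows exponentially in $T$.*

With the best proximal weight, the worst-case number of updates is therefore $\Theta(\frac{n\ell+L\Delta}\lambda\log\frac1\epsilon)$, and linear speedup ends at $\Delta=\Theta(n\ell/L)$. For linear regression, the delay at which plain CAVI passes from its sequential rate to divergence is $\Theta(n/L)$ in the worst case.

## 5 Asynchronous CAVI with Variance Reduction

Let $U=\frac1N\sum_{k=1}^NU_k$, where each $U_k$ satisfies the smoothness item of Assumption 1. Write $V_{i,k}[q]$ for the mean-field potential of $U_k$. An exact update needs $N$ of these component potentials.

### 5.1 Algorithm Description

As in SVRG [17, 1], we keep a snapshot $\tilde q^t=q^{M\lfloor t/M\rfloor}$ and compute all the $V_i[\tilde q^t]$ once every $M$ updates. At step $t$ we draw a mini-batch $I_t$ of $b$ independent uniform indices, independently of everything else. In (2) we replace $V_i[\hat q^t]$ by
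$$\hat V_i^t=V_i[\tilde q^t]+\frac1b\sum_{k\in I_t}\big(V_{i,k}[\hat q^t]-V_{i,k}[\tilde q^t]\big).$$

### 5.2 Convergence Analysis

The snapshot is one more stale read, and the same argument absorbs it.

**Theorem 5.** *Let $M\ge\max(n,\Delta)$ and $\rho=r+3\ell$, where*
$$r\ge\max\Big\{16\ell,\ 144\sigma,\ \frac{192LM}{n\sqrt b}\Big\}.$$
*Then the bound of Theorem 1 holds. If $U$ is $\lambda$-strongly convex, the bound of Theorem 2 holds with $\min\{\theta,\frac1{2M}\}$ in place of $\theta$.*

Suppose that $U$ is $\lambda$-strongly convex, $N\ge(L/\ell)^2$ and $\Delta\le n\ell/L$. Following the mini-batch scaling of [18], take $b=\lceil(NL/\ell)^{2/3}\rceil$ and $M=\lceil nN/b\rceil$. Then $r=384\ell$ is admissible, and the total number of component potentials is
$$O\Big(\big(nN+n(NL/\ell)^{2/3}\,\ell/\lambda\big)\log\tfrac1\epsilon\Big).$$
The bound for sequential CAVI [5] is $O(nN\frac\ell\lambda\log\frac1\epsilon)$.

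## 6 Conclusion

We have characterized the effect of delay on CAVI for smooth, strongly log-concave targets. Plain CAVI can stall under a constant delay, and a proximal term restores linear speedup up to the sharp threshold $\Theta(n\ell/L)$.

The results have limits. We count updates and treat (2) as solved exactly, although it need not have a closed form. Theorem 4 concerns this family of updates, not all algorithms. We do not know whether the term $L\sqrt{n\Delta}$ is necessary for non-log-concave targets, or whether Theorem 3 holds with scalar blocks.

## A Proof of Lemma 1

Fix $t$, and put
$$a=\Delta/n,\qquad t_0=\max(0,t-\Delta),\qquad Q_t=\sum_{s=t_0}^{t-1}\mathbb E\|D^s\|^2,\qquad\hat X_j^t=X_j^{t-\tau_{t,j}}.$$
We have $e_i^t=\nabla_i\mathcal E(X^t)-\nabla_i\mathcal E\big((\hat X^t)^{i\to X_i^t}\big)$. Block smoothness therefore gives
$$\|e^t\|\le\|\nabla\mathcal E(X^t)-\nabla\mathcal E(\hat X^t)\|+\ell\|X^t-\hat X^t\|.\tag{4}$$

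**Distance to the read.** Write $X^t-\hat X^t=\sum_{s=t_0}^{t-1}\zeta_s$. Here $\zeta_s$ equals $D^s_{i_s}$ on block $i_s$ if $s\ge t-\tau_{t,i_s}$, and is zero otherwise. The delays are fixed in advance. Hence, given the history before $i_s$ is drawn, $\zeta_s$ has mean of norm at most $\|D^s\|/n$ and second moment at most $\|D^s\|^2/n$. Splitting the sum into a martingale and its drift gives
$$\mathbb E\|X^t-\hat X^t\|^2\le\frac{2Q_t}n+\frac{2\Delta Q_t}{n^2}=2(1+a)\frac{Q_t}n.\tag{5}$$
For general $U$, (4) and (5) yield $\mathbb E\|e^t\|^2\le8L^2(1+a)Q_t/n$.

**Convex potentials.** For $t_0\le s\le t$, let $Y^s_j=X_j^{\min(s,\,t-\tau_{t,j})}$, so that $Y^{t_0}=X^{t_0}$ and $Y^t=\hat X^t$. The increment $Y^{s+1}-Y^s$ is block $i_s$ of a vector $G^s$, obtained from $D^s$ by zeroing a deterministic set of blocks. Define
$$B_s=\mathcal E(Y^s)-\mathcal E(X^{t_0})-\langle\nabla\mathcal E(X^{t_0}),Y^s-X^{t_0}\rangle .$$
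Since $\mathcal E$ is convex and $L$-smooth,
$$\|\nabla\mathcal E(Y^s)-\nabla\mathcal E(X^{t_0})\|^2\le2LB_s.\tag{6}$$
Use block smoothness and average over $i_s$:
$$\mathbb E[B_{s+1}-B_s]\le\frac1n\mathbb E\big\langle\nabla\mathcal E(Y^s)-\nabla\mathcal E(X^{t_0}),G^s\big\rangle+\frac\ell{2n}\mathbb E\|G^s\|^2 .$$
Let $\bar B=\max_s\mathbb EB_s$. We sum from $B_{t_0}=0$ and apply (6) and the Cauchy–Schwarz inequality:
$$\bar B\le\frac{\sqrt{2L\bar B\Delta Q_t}}n+\frac{\ell Q_t}{2n}\le\frac{\bar B}2+\Big(La+\frac\ell2\Big)\frac{Q_t}n .$$
Thus $\bar B\le(\ell+2La)Q_t/n$, and (6) gives
$$\mathbb E\|\nabla\mathcal E(\hat X^t)-\nabla\mathcal E(X^{t_0})\|^2\le2L(\ell+2La)Q_t/n .$$
The same argument with $Y^s=X^s$ gives this bound for $X^t$ in place of $\hat X^t$. By (4) and (5),
$$\mathbb E\|e^t\|^2\le\big[16L(\ell+2La)+4\ell^2(1+a)\big]\frac{Q_t}n\le(20\ell L+36L^2a)\frac{Q_t}n .$$

**Summation.** In both cases, $\mathbb E\|e^t\|^2\le36(\Lambda^2+L^2a)Q_t/n$. Each index $s$ occurs in at most $\Delta$ of the sums $Q_t$, and $w_t\le2w_s$ for each of them. The resulting constant is $72(\Lambda^2a+L^2a^2)\le72\sigma^2$. ∎

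## B Proof of Theorem 1

**Existence in (2).** Minimize over couplings of $(x,z)$ whose $x$-marginal is $q_i^t$. The cost $V_i[\hat q^t](z)+u_i(z)+\frac\rho2\|x-z\|^2$ is continuous and at least $\frac r4\|z\|^2-C(1+\|x\|^2)$. Moving $\frac r8\|z\|^2$ into the entropy turns the entropy into a divergence from a Gaussian, up to a constant. The objective is then weakly lower semicontinuous with tight sublevel sets, so a minimizer exists.

**One update.** Fix $t$ and $i$, and drop these indices from $D_i^t$ and $e_i^t$. Write $p^+=p_i^t$ and
$$\varphi(p)=F\big((q^t)^{i\to p}\big)-F(q^t),\qquad\hat\varphi(p)=\int V_i[\hat q^t]\,d(p-q_i^t)+h_i(p)-h_i(q_i^t).$$
For $p\in\mathcal P_i$, let $y=S\circ X_i^t-X_i^t$, where $S$ is the optimal map from $q_i^t$ to $p$. Then $\|y\|=W_2(p,q_i^t)$. The function $V_i[q^t]-V_i[\hat q^t]$ has an $\omega$-Lipschitz gradient, so
$$|\varphi(p)-\hat\varphi(p)-\langle e,y\rangle|\le\frac\omega2\|y\|^2.\tag{7}$$

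Let $p_\alpha$ interpolate from $q_i^t$ to $p^+$. By (1) and the $m$-convexity of $V_i[\hat q^t]$,
$$\hat\varphi(p_\alpha)\le\alpha\hat\varphi(p^+)-\frac m2\alpha(1-\alpha)\|D\|^2 .$$
Compare $p^+$ with $p_\alpha$ in (2), divide by $1-\alpha$, and let $\alpha\to1$. This gives
$$\hat\varphi(p^+)\le-\Big(\rho+\frac m2\Big)\|D\|^2 .$$
Comparing $p^+$ with an arbitrary $p$ gives
$$\hat\varphi(p^+)\le\hat\varphi(p)+\frac\rho2\|y\|^2-\frac\rho2\|D\|^2 .$$
Average these two inequalities and apply (7) to both $p^+$ and $p$. Since $3\rho+m\ge r$ and $\omega\le r/4$,
$$\varphi(p^+)\le-\frac r8\|D\|^2+\langle e,D\rangle+\frac12\Big[\varphi(p)-\langle e,y\rangle+\frac{\omega+\rho}2\|y\|^2\Big].$$
By (3), $\rho\le5r/4$, so $(\omega+\rho)/2\le3r/4$. Moreover,
$$\langle e,D\rangle\le\frac r{16}\|D\|^2+\frac4r\|e\|^2,\qquad-\langle e,y\rangle\le\frac r4\|y\|^2+\frac1r\|e\|^2 .$$
Therefore
$$\varphi(p^+)\le-\frac r{16}\|D\|^2+\frac9{2r}\|e\|^2+\frac12\big[\varphi(p)+rW_2^2(p,q_i^t)\big].$$
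Take the infimum over $p$ and average over the block:
$$\mathbb EF(q^{t+1})\le\mathbb EF(q^t)-\frac{\mathbb E\Gamma_r(q^t)}{2n}-\frac r{16n}\Big(\mathbb E\|D^t\|^2-\frac{72}{r^2}\mathbb E\|e^t\|^2\Big).\tag{8}$$

**Summation.** Since $72\sigma^2\le r^2/72$, Lemma 1 with $w_t=1$ shows that the parentheses in (8) have a nonnegative sum over $t<T$. Telescoping proves the theorem. ∎

## C Proof of Theorem 2 and Corollary 1

We first bound $\Gamma_r$ from below by the interpolation argument of [5]. Let $X$ represent $q$, let $p$ be any product with factors in $\mathcal P_i$, and let $y_i$ be the optimal displacement from $q_i$ to $p_i$. In the definition of $\Gamma_r$, choose the law of $X_i+\alpha y_i$. Block smoothness and (1), followed by strong convexity of $\mathcal E$, give
$$\begin{aligned}\Gamma_r(q)&\ge-\alpha\langle\nabla\mathcal E(X),y\rangle+\alpha\sum_i\big(h_i(q_i)-h_i(p_i)\big)-\alpha^2\Big(\frac\ell2+r\Big)\|y\|^2\\&\ge\alpha\big(F(q)-F(p)\big)+\frac\alpha2\big(\lambda-\alpha(\ell+2r)\big)\|y\|^2 .\end{aligned}$$
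Take $\alpha=\lambda/(\ell+2r)\le1$ and optimize over $p$. We obtain $\Gamma_r(q)\ge2n\theta\,(F(q)-F^*)$.

Insert this bound in (8) and multiply by $w_t=(1-\theta)^{-t-1}$. These weights are admissible in Lemma 1, because $\theta\Delta\le L\Delta/(4nr)\le1/2$ implies $(1-\theta)^\Delta\ge1/2$. The weighted parentheses again have a nonnegative sum. The other terms telescope to
$$(1-\theta)^{-T}\big(\mathbb EF(q^T)-F^*\big)\le F(q^0)-F^*,$$
which proves Theorem 2.

For Corollary 1(a), take $(m,\omega)=(0,\ell)$ and note that $\sigma\le\ell/2+3L\Delta/(2n)$. For (b), we have $r=m\le\ell$, and the bound on $\Delta$ makes each of the two terms of $\sigma$ at most $m/144$. In both cases (3) holds, and Theorem 2 gives the stated rate. ∎

## D Proof of Theorem 3

We construct a function on which exact block minimization stalls, and then pass to CAVI at low temperature.

**Stamps.** Let $d_0=\lceil8\log(R+1)\rceil$. Choose unit vectors $v_0,\dots,v_R\in\mathbb R^{d_0}$ at mutual distance at least $1$. They can be picked greedily from $\{\pm d_0^{-1/2}\}^{d_0}$, since by Hoeffding's inequality each choice excludes at most a fraction $e^{-d_0/8}$ of this cube.

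A *configuration* is a point $x$ each of whose blocks is some $v_s$. We call $s$ the *stamp* of that block. Consider two disjoint sets of configurations.

- In $\mathcal A$, the largest stamp occurs at least three times.
- In $\mathcal B$, for some $s$, exactly one block has stamp $s+1$, at least two have stamp $s$, and all others have smaller stamps. The block with stamp $s+1$ is the *top* block.

For $x\in\mathcal A$, prescribe the value $f_x=0$ and the gradient $g_x=x$. For $x\in\mathcal B$, prescribe $f_x=-1/4$, and let $g_x$ be $x$ with its top block set to zero.

**Interpolation.** Let $x\ne y$ in $\mathcal A\cup\mathcal B$ differ in $H$ blocks. We claim that
$$f_x-f_y-\langle g_y,x-y\rangle\ge H/4.\tag{9}$$
Every differing block, other than the top block of $y$ when $y\in\mathcal B$, contributes $1-\langle x_j,y_j\rangle\ge1/2$ to $-\langle g_y,x-y\rangle$. All other blocks contribute zero. There are three cases.

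- If $y\in\mathcal A$, the left side of (9) is at least $H/2-1/4\ge H/4$.
- If $y\in\mathcal B$ and $x\in\mathcal A$, it is at least $1/4+(H-1)/2\ge H/4$.
- Suppose that $x,y\in\mathcal B$, and that $y$ has top block $i$ with stamp $s+1$. If $x_{-i}=y_{-i}$, then the largest stamp of $x_{-i}$ is $s$ and occurs at least twice. The top block of $x$ is then $i$, with stamp $s+1$, which forces $x=y$. So at least $\max(1,H-1)\ge H/2$ differing blocks lie outside $i$, and (9) follows.

Now set $\bar f_x=f_x-\|x\|^2/32$ and $\bar g_x=g_x-x/16$. We have $\|x-y\|^2\le4H$ and $\|\bar g_x-\bar g_y\|\le2\sqrt H+2\le4\sqrt H$. Hence (9) gives
$$\bar f_x-\bar f_y-\langle\bar g_y,x-y\rangle\ge\frac H8\ge\frac{\|\bar g_x-\bar g_y\|^2}{2\cdot64}.$$
The interpolation theorem of Taylor, Hendrickx and Glineur [19] states that finitely many values and gradients come from a convex $K$-smooth function if and only if all pairs satisfy this inequality with $K$ in place of $64$. Add $\|x\|^2/32$ to such an interpolant. We obtain a $\frac1{16}$-strongly convex, $65$-smooth function $f$ with the prescribed values and gradients.

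**Exact block minimization.** Start from the configuration $x^0\in\mathcal A$ with all stamps $0$. Suppose that a round begins at $x\in\mathcal A$, with largest stamp $k<R$. For every $i$, the point $x^{i\to v_{k+1}}$ lies in $\mathcal B$ and has top block $i$. So $\nabla_if$ vanishes there, and $v_{k+1}$ minimizes $f(\cdot,x_{-i})$. Every write in the round therefore has stamp $k+1$. If the round touches at least three distinct blocks, it ends in $\mathcal A$.

A round touches at most two blocks with probability at most
$$\binom n2\Big(\frac2n\Big)^{\Delta+1}\le2\Big(\frac2n\Big)^{\Delta-1}.$$
With probability at least $1/2$, this does not happen in the first $R$ rounds. It never happens if three blocks are drawn without replacement. On this good event, the states $x^0,\dots,x^R$ at the ends of the rounds lie in $\mathcal A$. Hence $f(x^k)=0$, while $f_{\min}:=\min f\le-1/4$.

**Passing to CAVI.** Let $U(x)=\beta f(x/\sqrt\beta)$, which has the same smoothness and convexity constants as $f$. Plain CAVI and KL divergences are invariant under rescaling. We may therefore work with $\pi\propto e^{-\beta f}$, started from $q^0=\mathcal N(x^0,I/\beta)$. Below, constants may depend on $n,\Delta,R$ and $f$, but not on $\beta$.

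On the good event, put $\epsilon_k^2=\int\|x-x^k\|^2\,dq^{k(\Delta+1)}$. A factor written in the following round has the form $p\propto e^{-\beta V}$, where $V$ is the mean-field potential of $f$. This $V$ is $\frac1{16}$-strongly convex. Since $\nabla_if(v_{k+1},x^k_{-i})=0$, it also satisfies $\|\nabla V(v_{k+1})\|\le65\epsilon_k$.

Integration by parts gives $\int\langle\nabla V(z),z-v_{k+1}\rangle\,dp=d_0/\beta$. Strong convexity and Young's inequality then give
$$\int\|z-v_{k+1}\|^2dp\le\frac{32d_0}\beta+1040^2\epsilon_k^2 .$$
By induction, $\epsilon_k^2=O(1/\beta)$ for all $k\le R$.

Let $d=nd_0$. Quadratic upper and lower bounds on $f$ show that
$$\log\int e^{-\beta f}=-\beta f_{\min}-\frac d2\log\beta+O(1).$$
Thus $F(\mathcal N(x,I/\beta))=\beta(f(x)-f_{\min})+O(1)$ for every $x$. In particular, $F^*=O(1)$ and $F(q^0)=\beta|f_{\min}|+O(1)$.

For $q=q^{k(\Delta+1)}$, Gaussians maximize entropy at a given second moment, so $\int q\log q\ge\frac d2\log\beta-O(1)$. Convexity gives $\int f\,dq\ge-\|\nabla f(x^k)\|\epsilon_k$. Hence
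$$F(q)\ge\beta|f_{\min}|-O(\sqrt\beta).$$
Taking $\beta$ large enough proves the theorem. ∎

## E Proof of Theorem 4

Let $\chi\in\{\pm1\}^n$ be orthogonal to $\mathbf 1$, and put $c=(n-L-\lambda)/(n-2)\in[1/2,1]$. The matrix
$$A=cI+\frac{L-c}n\mathbf 1\mathbf 1^\top+\frac{\lambda-c}n\chi\chi^\top$$
has unit diagonal and eigenvalues $L$, $\lambda$ and $c$. Take $U(x)=\frac12x^\top Ax$, $u_i=0$ and
$$q^0=\mathcal N(\mu^0,I),\qquad\mu^0=\frac{\mathbf 1}{\sqrt{nL}}+\frac\chi{\sqrt{n\lambda}} .$$

The objective (2) splits into a function of the mean of $p$ and a function of its centered version. The latter is minimized by $\mathcal N(0,1)$. All factors therefore remain Gaussian with unit variance, and
$$F(q^t)-F^*=\tfrac12(\mu^t)^\top A\mu^t,\qquad F(q^0)-F^*=1.$$

Consider a round that starts from the mean $\mu$. Each write to block $i$ multiplies the deviation of its mean from $\mu_i-(A\mu)_i$ by $\rho/(1+\rho)$. The number of such writes is binomial with parameters $\Delta+1$ and $1/n$. The expected mean at the end of the round is thus $(I-\gamma A)\mu$, where
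$$\gamma=1-\Big(1-\frac1{n(1+\rho)}\Big)^{\Delta+1}\le\min\Big\{1,\frac{\Delta+1}n\Big\}.$$
For $T=k(\Delta+1)$, Jensen's inequality gives
$$\mathbb EF(q^T)-F^*\ge\tfrac12(1-\gamma L)^{2k}+\tfrac12(1-\gamma\lambda)^{2k}.$$

If $\gamma L\ge2$, the right side is at least $1/2$. Otherwise,
$$\gamma\le\min\Big\{\frac2L,\frac{\Delta+1}n\Big\}\le\frac{3(\Delta+1)}{n+L\Delta}.$$
Since $\gamma\lambda\le1/2$, we have $(1-\gamma\lambda)^{2k}\ge e^{-4k\gamma\lambda}$, and the first claim follows.

Finally, if $\rho=0$ and $\Delta+1\ge4n/L$, then $\gamma\ge1-e^{-4/L}\ge(1-e^{-1})\frac4L>\frac5{2L}$. So $|1-\gamma L|>3/2$, and the gap grows exponentially. ∎

## F Proof of Theorem 5

Define the candidates of all blocks at step $t$ with the same mini-batch $I_t$, drawn before $i_t$. Then $D^t$ is still determined before $i_t$ is drawn, so (5) and Lemma 1 remain valid.

The derivation of (8) uses only two properties of the potential in (2): it is $m$-convex, and its difference from $V_i[q^t]$ has an $\omega$-Lipschitz gradient. The function $\hat V_i^t$ has these properties with $m=-3\ell$ and $\omega=4\ell$, and $r\ge16\ell=\max\{4\omega,-4m,16\ell\}$. So (8) holds with $e^t-\nu^t$ in place of $e^t$, where
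$$\nu_i^t=\big(\nabla\hat V_i^t-\nabla V_i[\hat q^t]\big)\circ X_i^t .$$

Given the past, $\nu^t$ is a centered average of $b$ independent vectors $\delta_k$, whose blocks are $(\nabla V_{i,k}[\hat q^t]-\nabla V_{i,k}[\tilde q^t])\circ X_i^t$. Let $\tilde X^t=X^{M\lfloor t/M\rfloor}$. As in (4),
$$\|\delta_k\|\le2L\big(\|X^t-\hat X^t\|+\|X^t-\tilde X^t\|\big).$$
Both $\hat X^t$ and $\tilde X^t$ are reads with delay at most $M$, and $M\ge n$. Applying (5) with $M$ in place of $\Delta$ gives
$$\mathbb E\|\nu^t\|^2\le\frac{64L^2M}{bn^2}\sum_{s=\max(0,t-M)}^{t-1}\mathbb E\|D^s\|^2 .$$

Let the weights satisfy $w_t\le2w_s$ whenever $0<t-s\le M$. Together with Lemma 1, we obtain
$$\sum_{t<T}w_t\,\mathbb E\|e^t-\nu^t\|^2\le\Big(144\sigma^2+\frac{256L^2M^2}{bn^2}\Big)\sum_{t<T}w_t\,\mathbb E\|D^t\|^2\le\frac{r^2}{72}\sum_{t<T}w_t\,\mathbb E\|D^t\|^2 .$$
This is the estimate needed to sum (8). The weights $w_t=1$ give the first claim. For the second, let $\theta'=\min\{\theta,\frac1{2M}\}$. The weights $w_t=(1-\theta')^{-t-1}$ are admissible because $(1-\theta')^M\ge1/2$, and the argument of Appendix C applies. ∎
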